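# Pareto Surfaces Attained in Generalized Linear Fractional Vector Optimization Are Exactly the Semialgebraic Ones Satisfying a Reversed Geoffrion Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector optimization problems on a possibly unbounded polyhedral convex set whose criteria are finite maxima of linear fractional functions with positive denominators. Call a subset of $\mathbb R^m$, $m\ge2$, a Pareto surface if its points are pairwise incomparable and it meets every line parallel to $(1,\dots,1)$. We prove that a Pareto surface is the set of efficient values of such a problem if and only if it is semialgebraic and each of its points satisfies, locally, Geoffrion's condition with gains and losses interchanged. Corresponding conditions characterize the upper images without flat parts. For two criteria, this describes all upper images. We also realize every nonempty semialgebraic set that satisfies the reversed condition globally at each point, preserving its Geoffrion properly efficient points. The proofs give no bound on the size of the problem.

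**Mathematics Subject Classification (2020).** 90C29, 90C32, 14P10, 12J15.

**Key Words.** Linear fractional vector optimization, Geoffrion's proper efficiency, unbounded constraint set, upper image, semialgebraic set.

## 1 Introduction

The efficient values of a linear vector optimization problem are the minimal points of a convex polyhedron, and every convex polyhedron occurs. Once the criteria are ratios of affine functions, as in the work of Choo and Atkins [5], the frontier becomes curved and nonconvex. It is then much less clear which frontiers are possible.

One restriction comes from the proper efficiency of Geoffrion [8]. Choo [4] proved that all efficient solutions of a linear fractional problem on a polytope are properly efficient. On unbounded constraint sets this can fail. Huong, Yao and Yen [10, 11] recovered Choo's conclusion under assumptions on the recession cone, and Huong and Yen [12] studied the improper solutions. A second restriction is suggested by Question (Q3) of [11], which asks whether the properly efficient solution set is semialgebraic. The Tarski–Seidenberg theorem shows at once that it is.

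These facts lead to an inverse question: *are semialgebraicity and a bound on trade-offs the only restrictions on the values that efficient solutions can attain?*

We answer it for criteria that are finite maxima of ratios, the objective functions of generalized linear fractional programming [6]. As in [11], the constraint set is polyhedral and every denominator is positive on it. The number of criteria equals the dimension of the space containing the prescribed set, so no projection or change of coordinates is involved.

Theorem 4.4 states that an upper set without flat parts is the upper image of such a problem exactly when it is semialgebraic and satisfies a local trade-off condition at each point. The condition is Geoffrion's, *with gains and losses interchanged*. Geoffrion's original condition is not necessary, and the trade-off constants need not be locally bounded. For two criteria, flat parts cannot occur, so the description is complete. Corollary 4.5 treats Pareto surfaces, and Theorem 4.6 gives a sufficient condition for frontiers of any dimension. We do not characterize upper images with flat parts for three or more criteria, nor those with one ratio per criterion.

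The closest published representation results that we know concern other classes. Ovchinnikov [15] gave max–min formulas for piecewise affine functions, and Allamigeon, Gaubert and Skomra [1] used them to represent semilinear monotone homogeneous maps. Oliveira and Pudlák [14] studied monotone linear programs for Boolean functions. The analogous conjecture of Helton and Nie [9], that convex semialgebraic sets have semidefinite representations, was disproved by Scheiderer [18].

We borrow the passage from a nonnegative factorization to a polyhedron from Yannakakis [19], and the use of maximal cones from real algebra [16]. The induction in Lemma 4.1 is the usual combinatorial proof of Farkas' lemma. Proposition 3.1 is related in spirit to the monotone maps of Basu, Gabrielov and Vorobjov [2].

Section 2 fixes the notation, and Section 3 proves an algebraic formula. The main results are in Section 4. Examples and three open questions are given in Section 5.

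## 2 Notations and Definitions

The space $\mathbb R^m$ carries the componentwise order and the maximum norm. Its unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. Let $K\subset\mathbb R^n$ be a nonempty polyhedral convex set, and let
$$f_i(x)=\max_{1\le l\le N_i}\frac{a_{il}^Tx+\alpha_{il}}{b_{il}^Tx+\beta_{il}}\qquad(i=1,\dots,m),$$
where all denominators are positive on $K$. We consider the problem

**(GP)** Minimize $f(x)=(f_1(x),\dots,f_m(x))$ subject to $x\in K$.

Its *upper image* is $f(K)+\mathbb R^m_+$; no closure is taken. The problems of [11] are those with all $N_i=1$.

**Definition 2.1** (See [8]) A point $y\in A\subset\mathbb R^m$ is *properly minimal* in $A$ if there is $M>0$ such that, whenever $z\in A$ and $z_i<y_i$, some $j$ satisfies $y_i-z_i\le M(z_j-y_j)$. It is *properly maximal* in $A$ if $-y$ is properly minimal in $-A$. We add the word *locally* if the condition holds after intersecting $A$ with a neighborhood of $y$.

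The efficient solution set $E$ consists of the $x\in K$ with $f(x)$ minimal in $f(K)$. The Geoffrion properly efficient solution set $E^{Ge}$ consists of those with $f(x)$ properly minimal in $f(K)$. Proper maximality of $y$ in $A$ is equivalent to the existence of $c>0$ with
$$\max_i\,(y_i-z_i)\ge c\,\|y-z\|\qquad(\forall z\in A).\tag{2.1}$$

**Definition 2.2** An *upper set* is a nonempty set $U=U+\mathbb R^m_+$. Let $U_i$ be its projection on the $i$-th axis, and put
$$Q=U_1\times\dots\times U_m,\qquad Z=Q\setminus U.$$
We say that $U$ *has no flat parts* if

**(N)** $y\in U$, $z\in\operatorname{cl}Z$ and $y\le z$ imply $y=z$.

We say that $U$ satisfies the *reversed Geoffrion condition* if

**(R)** every $y\in U$ is locally properly maximal in $Z\cup\{y\}$.

**Lemma 2.3** *Let $U$ be the upper image of (GP) and let $y,\tilde y\in U$. There is $\kappa\ge1$ such that*
$$y+\kappa t\,(\tilde y-y)^+-\kappa^{-1}t\,(\tilde y-y)^-\in U\qquad(0\le t\le1),$$
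*where $u^\pm$ are the positive and negative parts of $u$.*

*Proof.* Take $x,\tilde x\in K$ with $f(x)\le y$ and $f(\tilde x)\le\tilde y$. At $(1-t)x+t\tilde x$, a ratio with denominator $d$ is a convex combination of its values at $x$ and $\tilde x$. The weight of the latter is $t\,d(\tilde x)/((1-t)d(x)+t\,d(\tilde x))$, which lies in $[t/\kappa,\kappa t]$ for a suitable $\kappa$. $\square$

We use the following facts from [3, Chapters 2, 7 and 9].

- First-order definable sets are semialgebraic, choices can be made semialgebraically, and semialgebraic functions are piecewise continuous.
- Let $\mathfrak p$ be an ultrafilter of semialgebraic subsets of $\mathbb R^m$. The germs of semialgebraic functions along $\mathfrak p$ form a real closed field, algebraic over the field generated by the coordinates. Its transcendence degree over $\mathbb R$ is the least dimension of a member of $\mathfrak p$. The Stone space of these ultrafilters is compact.
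- By Hardt's triviality theorem, if $A$ is semialgebraic and $\pi$ is a coordinate projection, then the fibers of $\operatorname{cl}A$ are the closures of the fibers of $A$, except over a set of dimension less than $\dim\pi(A)$.

Let $F_1,F_2\supset\mathbb R$ be real closed fields, with sets of positive elements $F_1^+,F_2^+$. In $F_1\otimes_{\mathbb R}F_2$ write $a$ for $a\otimes1$ and $b'$ for $1\otimes b$. Let $T_0$ be the set of nonempty finite sums $\sum a_lb_l'$ with $a_l,b_l>0$. Put
$$\mathcal A=\mathcal A(F_1,F_2)=T_0^{-1}(F_1\otimes_{\mathbb R} F_2),\qquad T=\{s/t: s,t\in T_0\}.$$
Then $T$ is a multiplicative group closed under addition, and $\mathcal A=T-T$. An *ordered module* is an $\mathcal A$-module with a total order preserved by addition and by multiplication by elements of $T$.

**Lemma 2.4** *Let $\mathcal P\subset\mathcal C\subset\mathcal A$ both be closed under addition and under multiplication by $T$. Suppose that $0\in\mathcal C$ and $\mathcal C\cap(-\mathcal P)=\emptyset$. Then some quotient $V$ of $\mathcal A$ is an ordered module in which $\mathcal C\ge0$ and $\mathcal P>0$.*

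*Proof.* Enlarge $\mathcal C$ to a maximal set $\mathcal M$ with the same properties. Suppose that $\pm x\notin\mathcal M$. Then $-p_1=m_1+t_1x$ and $-p_2=m_2-t_2x$ for some $p_i\in\mathcal P$, $m_i\in\mathcal M$, $t_i\in T$. This gives $-(t_2p_1+t_1p_2)\in\mathcal M$, which is impossible. So $\mathcal M$ totally orders $V=\mathcal A/(\mathcal M\cap-\mathcal M)$. $\square$

In an ordered real vector space we use the following notation:

- $u\preceq v$ if $|u|\le C|v|$ for some real $C$;
- $u\asymp v$ if $u\preceq v\preceq u$;
- $u\prec v$, or $u=o(v)$, if $|u|\le\eta|v|$ for all real $\eta>0$.

If $u\preceq v$, then $u=cv+o(v)$ for some real $c$. Ordered fields carry the valuation with ring $\{x:x\preceq1\}$. It is henselian on real closed fields [7].

## 3 A Positive Hadamard Formula

In this section $F\supset\mathbb R$ is real closed of finite transcendence degree, and $\mathcal A=\mathcal A(F,F)$. Put $\delta x=x-x'$, and let $\mu:\mathcal A\to F$ be the homomorphism with $\mu(ab')=ab$. For a subfield $G$, let $T_G$ be the part of $T$ built from $G$. Derivations and differentials are taken over $\mathbb R$.

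**Proposition 3.1** *If $x_i\in F$, $n_i\in F^+$ and $\sum n_i\,dx_i=0$, then there are $k_i\in T$ with $\mu(k_i)=n_i$ and $\sum k_i\,\delta x_i=0$.*

In particular, let $(x_j)_{j\in B}$ be a transcendence basis of a real closed subfield $G$. Then every $\theta\in G$ satisfies
$$\delta\theta=\sum_{j\in B}k_j\,\delta x_j,\qquad k_j\in\pm T_G\cup\{0\},\qquad\mu(k_j)=\partial\theta/\partial x_j.\tag{3.1}$$

The proof needs two lemmas. Let $V$ be an ordered quotient of $\mathcal A$. For $x\in F^*$ put $\hat x=|x|+|x|'\in T$, and call $\ell(x)=|\delta x|/\hat x\in V$ the *level* of $x$. For a derivation $\partial$ into an ordered extension field of $F$, the level of $x$ is $|\partial x/x|$.

**Lemma 3.2** *For either notion of level, fix an order-convex additive subgroup $\mathcal L$ of the target. Call $x$ tame if $x=0$ or its level lies in $\mathcal L$.*

(a) *Products, quotients and positive roots of tame elements are tame.*

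(b) *If all elements of a subfield $G\supset\mathbb R$ are tame, so are all elements of its real closure.*

(c) *If $G$ is real closed and all elements of $G\cup(s+G)$ are tame, so are all elements of the real closure of $G(s)$.*

*Proof.* We treat $\delta$. For derivations, (a) is obvious and the other proofs are the same.

(a) The order of $V$ induces a total preorder on the group $T$. Put $\varphi(s)=(s-1)/(s+1)$, so that $\ell(x)=|\varphi(x/x')|$. We have $\varphi(1/s)=-\varphi(s)$ and
$$\varphi(s)-\varphi(t)=\frac{2(s-t)}{(s+1)(t+1)},\qquad 3\varphi(s)-\varphi(s^2)=\frac{2(s^3+1)(s-1)}{(s+1)^2(s^2+1)}.\tag{3.2}$$
Thus $\varphi$ is increasing, and $\varphi(s^2)\le3\varphi(s)$ for $s\ge1$. Hence $\ell(xy)\le3\max\{\ell(x),\ell(y)\}$, $\ell(1/x)=\ell(x)$ and $\ell(x^{1/q})\le\ell(x)$.

(b) A sum $x=\sum x_j$ of tame elements with all $x_j\preceq x$ is tame, since $|\delta x|\le\sum\hat x_j\ell(x_j)$. Replace $G$ by a maximal tame subfield of its real closure. Suppose that the value of some $x\in G^+$ is not divisible by a prime $q$ in the value group of $G$. Then the nonzero terms of any sum $\sum_{j<q}c_jx^{j/q}$, $c_j\in G$, have distinct values. So $G(x^{1/q})$ is tame, contrary to maximality.

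The value group of $G$ is therefore divisible, and its real closure is its henselization [7]. By the standard étale description of the henselization [17], each nonzero element has the form $c\,p(g)/q(g)$. Here $c\in G$, $p(g)\asymp q(g)\asymp1$, and $g$ is a root of a monic polynomial $h$ with derivative $\dot h(g)\asymp1$. The coefficients of $p,q,h$ lie in $G$ and are $\preceq1$, so $\delta$ maps them into $\mathcal L$.

If $b\preceq1$ has real residue $b_0$, then both $bu$ and $b'u$ equal $b_0u+o(u)$ for $u\in V$. Applying the rule $\delta(xy)=x\,\delta y+y'\delta x$ to $h(g)=0$ gives $\dot h(g)\delta g+o(\delta g)\in\mathcal L$. Hence $\delta g\in\mathcal L$, and so $p(g)$ and $q(g)$ are tame.

(c) A polynomial in $s$ over $G$ is a product of a constant and factors $s-\theta$ or $(s-\theta)^2+c^2$. These are tame, so (a) and (b) apply. $\square$

Call $W\in V$ *$G$-diagonal* if $x'W=xW+o(xW)$ for all $x\in G$. In that case the multiples of $W$ by $\pm T$ are $G$-diagonal too. Moreover, $kW=\mu(k)W+o(\mu(k)W)$ for $k\in T_G$, and $x'u=xu+o(xW)$ for $x\in G$ and $u\preceq W$.

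**Lemma 3.3** *If $w=\ell(u)>0$ and $\ell(x)\prec w$, then $x'w=xw+o(xw)$.*

*Proof.* One has $|(x-x')w|=|u\,\delta x-u'\delta x|/\hat u\le|\delta x|\prec\hat xw$. $\square$

*Proof of Proposition 3.1.* A positive dependence is a positive combination of minimal ones. Also, $\sum k_i\delta x_i=0$ implies $\sum\mu(k_i)\,dx_i=0$: differentiate the first tensor factor and apply $\mu$.

So we may assume that the family is $x_0,\dots,x_n$, that any $n$ of its members are algebraically independent, and that $F$ is algebraic over $\mathbb R(x)$. It suffices to find a nontrivial relation with $k_i\in T\cup\{0\}$, since $\mu(k)$ is then proportional to $(n_i)$.

We use induction on $n$, the case $n=0$ being trivial. Thus the proposition and (3.1) hold in subfields of transcendence degree less than $n$.

Suppose that there is no relation. By Lemma 2.4, $v_i:=\delta x_i>0$ for all $i$ in some ordered quotient $V$. Embed $V$, as an ordered vector space over the first factor $F$, in a sufficiently saturated real closed field $\mathbb R^*\supset F$. We will construct a derivation $\partial:F\to\mathbb R^*$ with all $\partial x_i\ge0$ and some $\partial x_i>0$. This contradicts $\sum n_idx_i=0$.

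Farkas' lemma and saturation give the following principle for a real closed subfield $G$.

**(F)** A system $\partial\theta_\nu\ge c_\nu$, with $\theta_\nu\in G$, is solved by a derivation $G\to\mathbb R^*$ if $\sum n_\nu c_\nu\le0$ for every finite relation $\sum n_\nu d\theta_\nu=0$ with $n_\nu\in G^+$.

STEP 1: *Approximation in a smaller field.* Fix a level $w>0$ and put $r_i=v_i/w\in\mathbb R^*$. For a real polynomial $P$ let
$$P^w(S)=P(x_0+r_0S_0,\dots,x_n+r_nS_n).$$
Call $P$ *$w$-linear* if a scalar multiple of $P^w$ equals a nonconstant real affine function plus a polynomial with coefficients $\prec1$. The linear part of that function is a *normal* of $P$. For an index set $B$, let $F_B$ be the real closure of $\mathbb R(x_B)$.

(i) *If some nonconstant coefficient of $P^w$ is not $\prec P(x)$, then a partial derivative of $P$, of order zero or more, is $w$-linear.*

Indeed, among the nonconstant monomials whose coefficients are largest for $\preceq$, take one of highest degree. Differentiate until it becomes linear.

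(ii) *If no polynomial in the variables indexed by $B$ is $w$-linear, then all levels on $F_B$ are $\prec w$. In particular, $|B|<n$.*

By (i), $x_B$ is algebraically independent, and the derivations $r_i\partial/\partial x_i$, $i\in B$, have levels $\prec1$ on polynomials. By Lemma 3.2 the same holds on $F_B$.

Now use induction on $|B|$. Take $j\in B$, $\theta\in F_{B\setminus j}$ and $t=x_j-\theta$. Then $v_j\prec tw$, and $(\partial\theta/\partial x_i)v_i\prec tw$ for $i\in B\setminus j$. By Lemma 3.3, $w$ is $F_{B\setminus j}$-diagonal. So each nonzero coefficient $k_i$ in (3.1) satisfies
$$v_i\prec tw/\mu(k_i)\asymp tw/k_i.$$
Hence $\delta t\prec tw$, and Lemma 3.2(c) applies. Since $w$ is itself a level, $F_B\ne F$.

(iii) *Let $P_1,\dots,P_e$ be $w$-linear, with normals having an invertible minor on a set $J$ of $e$ columns. Let $B$ be the complement of $J$. Assume that $|B|<n$ and that all levels $\succeq w$ are $F_B$-diagonal. Then there are $\theta_i\in F_B$, $i\in J$, with $P_k(x_B,\theta_J)=0$ for all $k$, such that $\rho_i=x_i-\theta_i\ne0$ satisfies*
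$$\rho_i\preceq r_i,\qquad\hat\rho_i\max\{w,\ell(\rho_i)\}\preceq v_i.\tag{3.3}$$

The multivariate Hensel lemma solves $P_k^w(0,S_J)=0$ with $S_J\preceq1$. The point $\theta_i=x_i+r_iS_i$ is a nonsingular solution of $P_k(x_B,\cdot)=0$, so its coordinates lie in $F_B$. Since $|B|<n$, we have $\rho_i\ne0$. Implicit differentiation gives $(\partial\theta_i/\partial x_j)v_j\preceq v_i$.

Put $W=\hat\rho_i\max\{w,\ell(\rho_i)\}$. If $\ell(\rho_i)\prec w$, then $W\asymp\rho_iw\preceq v_i$ by Lemma 3.3. Otherwise $W\asymp\delta\rho_i$. If in this case $W\succ v_i$, then $\delta\theta_i\asymp W$, and (3.1) gives $W\preceq k_jv_j$ for some $j$. As $W$ is $F_B$-diagonal, we get $W\preceq\mu(k_j)v_j\preceq v_i$, a contradiction.

STEP 2: *The case where some level $w$ satisfies $\ell(x)\preceq w$ for all $x\in F^*$.*

Choose $w$-linear polynomials whose normals form a basis of the span of all normals. Choose an invertible minor, with column set $J$ and complement $B$. No normal is supported in $B$. So (ii) applies, and then (iii) applies by Lemma 3.3. Put $G=F_B$.

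The group $H=\{x\in F^*:\ell(x)\prec w\}$ contains $G^*$. It also contains every $x\asymp1$, because $\ell(c+\varepsilon)\prec\ell(\varepsilon)$ for real $c\ne0$ and $0\ne\varepsilon\prec1$. Define $\xi(x)\in\mathbb R$ by
$$\delta x=\xi(x)(x+x')w+o(\hat xw).$$
For $g\in H$, Lemma 3.3 gives $g/g'-1\prec w$. So, by (3.2), $\xi(x)$ depends only on the coset $xH$. Its sign defines a group order on $F^*/H$.

Hence there is a homomorphism $\chi:F^*/H\to\mathbb R$ having the same sign as $\xi$ on the finitely many $\rho_i$. Put $\lambda=\chi/\xi$ on the cosets $\rho_iH\ne H$, and $\lambda=1$ elsewhere on $F$.

By Kaplansky's theorem [13], $F$ embeds in the real Hahn series field on its value group. The map $\chi$ factors through that group. The derivation $\sum c_\gamma t^\gamma\mapsto\sum\chi(\gamma)c_\gamma t^\gamma$ therefore yields a derivation $\partial_0:F\to\mathbb R^*$ with $\partial_0x=\chi(x)x+o(x)$.

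We claim that some derivation $\partial_1:G\to\mathbb R^*$ satisfies, for all $\theta\in G$, $a\in F$ and real $\eta>0$,
$$\delta\theta+(a+a')w\ge0\ \Longrightarrow\ \partial_1\theta+\lambda(a)a\ge-\eta|a|.\tag{3.4}$$
Take pairs $(\theta_\nu,a_\nu)$ satisfying the premise, with $\sum n_\nu d\theta_\nu=0$ and $n_\nu\in G^+$. Put $A=\sum n_\nu a_\nu$ and $D=\sum n_\nu|a_\nu|$. The induction hypothesis gives $k_\nu\in T_G$ with
$$0\le\sum k_\nu(a_\nu+a_\nu')w=(A+A')w+o\big((D+D')w\big).$$
So $A\ge-\eta D$ for every real $\eta>0$. The $a_\nu$ with $n_\nu a_\nu\asymp D$ share one value $\lambda_0>0$ of $\lambda$. Hence $\sum n_\nu\lambda(a_\nu)a_\nu=\lambda_0A+o(D)$, and (F) proves the claim.

Applying (3.4) to $(\pm\theta,\eta|\theta|)$ gives $\partial_1\theta\prec\theta$. Thus $\partial_2=\partial_1-\partial_0$ has levels $\prec1$ on $G$. Extend it to $F$ with the same property, one transcendental element $s$ at a time. To do so, choose $\partial_2s$ with
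$$|\partial_2s-\partial_2\theta|\le\eta|s-\theta|$$
for all $\theta$ in the current real closed field and all real $\eta>0$. These intervals meet pairwise, so saturation provides a common point. Then apply Lemma 3.2(c).

Put $\partial=\partial_0+\partial_2$. By (3.4), $\partial x_i\ge0$ for $i\in B$. For $i\in J$, (3.3) gives a real $c>0$ with $v_i\ge2c\hat\rho_iw$. The pair $(\theta_i,\ \xi(\rho_i)\rho_i-c|\rho_i|)$ then satisfies the premise of (3.4). Therefore
$$\partial x_i=\partial_1\theta_i+\chi(\rho_i)\rho_i+o(\rho_i)\ge c\,\lambda(\rho_i)|\rho_i|+o(\rho_i)>0.$$
Since $J\ne\emptyset$, this is the required derivation.

STEP 3: *The case where there is no such level.*

The value group of $F$ has finite rational rank. Choose finitely many elements whose values span it over $\mathbb Q$, and a level $w_0$ that is $\succ$ all their levels. Every $x\in F^*$ has a power equal to a monomial in these elements times an element $\asymp1$. By Lemma 3.3, all levels $\succeq w_0$ are therefore $F$-diagonal.

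Fix a nonzero polynomial vanishing at $x$. For each level $w$, (i) gives a derivative $P$ of it that is $w$-linear. Let $b$ lie in the support of its normal. By (ii), some polynomial not involving the $b$-th variable is also $w$-linear. Let $a$ lie in the support of its normal.

There are finitely many triples $(P,a,b)$. Fix one that occurs for a cofinal set of levels $w\succeq w_0$. Put $J=\{a,b\}$, let $B$ be its complement, and put $G=F_B$.

There is a derivation $\partial:F\to\mathb R^*$ such that
$$\delta u\ge W\ \Longrightarrow\ \partial u\ge W-\eta|W|\tag{3.5}$$
for all $u\in G+\mathbb Rx_a$, all $F$-diagonal $W$ (including $0$), and all real $\eta>0$.

Indeed, consider a positive relation $\sum n_\nu du_\nu=0$ among such elements. Pairing terms whose coefficients of $x_a$ have opposite signs turns it into a positive relation among elements of $G$. By induction, $\sum k_\nu\delta u_\nu=0$ with $k_\nu\in T$ and $\mu(k_\nu)=n_\nu$. Hence
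$$0\ge\sum k_\nu W_\nu=\sum n_\nu W_\nu+o\Big(\sum n_\nu|W_\nu|\Big),$$
and (F) applies.

By (3.5), $\partial x_i\ge0$ for $i\ne b$. Also, if $u\in G+\mathbb Rx_a$ and $\delta u\preceq W$ with $W$ being $F$-diagonal, then $\partial u=\delta u+o(W)$. So $\partial u/u$ is $\preceq$ some level of $\delta$. By Lemma 3.2(c), this last property holds for all $u\in F^*$.

Normalize the Taylor expansion of $P(x_B,x_a-t,x_b-\rho)$ as $\sum q_{\alpha\beta}t^\alpha\rho^\beta$ with $q_{01}=1$. The coefficients $q_{\alpha\beta}\in F$ do not depend on $w$. Choose $w$ in our cofinal set so that $\ell(q)\prec w$ and $\partial q/q\prec w$ for every nonzero coefficient $q$. By (iii), the elements $t=\rho_a$ and $\rho=\rho_b$ satisfy (3.3) and
$$\sum q_{\alpha\beta}t^\alpha\rho^\beta=0.\tag{3.6}$$
Since $P$ is $w$-linear, $q_{\alpha\beta}r_a^\alpha r_b^\beta\preceq r_b$, with $\prec$ when $\alpha+\beta\ge2$. Consequently the $F$-diagonal element
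$$W=\max_{\alpha,\beta}\Big(|q_{\alpha\beta}t^\alpha\rho^\beta|\cdot\max\{w,\alpha\ell(t),\beta\ell(\rho)\}\Big)$$
satisfies $\delta\rho\preceq W\preceq v_b$.

Apply $\delta$ and $\partial$ to (3.6). The terms containing $\delta q$ or $\partial q$ are $o(W)$. Dropping the primes in the product rule for $\delta$ causes an error $o(W)$, and so does replacing $\partial t$ by $\delta t$. Subtraction gives
$$\Big(\sum_{\beta\ge1}\beta q_{\alpha\beta}t^\alpha\rho^{\beta-1}\Big)(\partial\rho-\delta\rho)=o(W).$$
The first factor is $1+o(1)$. So $\partial\rho$ and $\delta\rho$ both equal $c_1W+o(W)$ for some real $c_1$.

Take a real $c>0$ with $v_b\ge2cW$. Then $\delta\theta_b\ge(c-c_1)W$, and (3.5) yields
$$\partial x_b=\partial\theta_b+\partial\rho\ge cW+o(W)>0.$$
This is again the required derivation. $\square$

## 4 Necessary and Sufficient Conditions for Attainment

Let $F_1,F_2$ be the fields of germs along ultrafilters $\mathfrak p,\mathfrak q$ of semialgebraic subsets of $\mathbb R^m$, with coordinates $y$ and $z$. A *rectangle* is a product of a member of $\mathfrak p$ and a member of $\mathfrak q$. We read $ab'$ as the function $a(y)b(z)$. Each identity in $\mathcal A(F_1,F_2)$ then holds pointwise on some rectangle, and each element of $T$ is positive on some rectangle.

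**Lemma 4.1** *Let $\varphi_l\in F_1$ and $\psi_l\in F_2$ be finitely many germs. If the system $\varphi_l(y)\le\psi_l(z)$ has no solution in some rectangle, then*
$$\sum k_l(\varphi_l-\psi_l')=k_0\qquad\text{for some }k_l\in T\cup\{0\},\ k_0\in T.$$
*Consequently, if all $\varphi_l\le\psi_l'$ in an ordered quotient with $1>0$, then the system has a solution in every rectangle.*

*Proof.* We allow some constraints to be equations, with multipliers in $\pm T\cup\{0\}$, and use induction on the number of inequalities.

Suppose that all constraints are equations. The maps $\varphi$ and $\psi$ send $\mathfrak p$ and $\mathfrak q$ to different ultrafilters, for otherwise every rectangle would contain a solution. Take a minimal subfamily with this property and an index $i$ in it. Its other members define an isomorphism $\sigma$ between the real closed fields $G$ and $\sigma G$ that they generate.

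For some $\theta\in G$, the elements $\varphi_i-\theta$ and $\psi_i-\sigma\theta$ have different signs. Hence
$$(\varphi_i-\psi_i')-(\theta-(\sigma\theta)')\in\pm T.$$
Expanding $\theta-(\sigma\theta)'$ by (3.1) gives the identity.

For the induction step, turn one inequality, with index $j$, into an equation and take the resulting identity. If $k_j\in T\cup\{0\}$, we are done. Otherwise the identity shows that, on some rectangle, the remaining constraints imply $\varphi_j(y)<\psi_j(z)$. The $j$-th constraint can then be deleted, and the induction hypothesis applies. $\square$

The multipliers in Lemma 4.1 may vanish or have incompatible sizes. The next two results remove this defect, which is what makes positive denominators possible. Write $u\ll v$ if $|u|\le a|v|$ for every $a\in F_1^+$.

**Lemma 4.2** *Let $F_1=F_2=F$ be the field of germs along $\mathfrak p$. Suppose that some $X_0\in\mathfrak p$ lies in $(0,1)^m$ and that each of its points is properly maximal in $X_0$. Let $\delta_j$ be the image of $\delta y_j$ under a module homomorphism from $\mathcal A(F,F)$ to an ordered module. If $\Delta=\max_j|\delta_j|>0$, then $\delta_j\ge a\Delta$ for some $j$ and some $a\in F^+$.*

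*Proof.* Suppose not. Then every positive $\delta_j$ is $\ll\Delta$, and $\delta_i=-\Delta$ for some $i$. It suffices to find an identity
$$\sum_j(P_j-N_j)\,\delta y_j=0,\qquad P_j\in T,\quad N_j\in T\cup\{0\},\tag{4.1}$$
with $N_j\Delta\ll P_j\Delta\le aP_i\Delta$ for all $j$ and some $a\in F^+$. Such an identity forces $P_i\Delta\ll P_i\Delta$, which is absurd.

Intersect $X_0$ with the algebraic set defined by the polynomial relations among the germs $y_j$. Each coordinate projection of $X_0$ then has dimension equal to the transcendence degree of the corresponding germs.

CASE 1: *No $b\in F^+$ satisfies $b'\Delta\ll\Delta$.*

Then every $P\in T$ satisfies $a^{-1}\Delta\le P\Delta\le a\Delta$ for some $a\in F^+$. By (2.1), no nonzero tangent vector at a smooth point of $X_0$ is nonnegative. So no nonzero derivation $F\to F$ has all $\partial y_j\ge0$. Stiemke's theorem of the alternative gives $\sum n_jdy_j=0$ with all $n_j>0$. Proposition 3.1 now yields (4.1) with $N_j=0$.

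CASE 2: *Some $b\in F^+$ satisfies $b'\Delta\ll\Delta$.*

Choose $X\in\mathfrak p$, $X\subset X_0$, on which $b$ is continuous and positive. We may assume that, for every coordinate projection $\pi$, taking fibers commutes with taking the closure of $X_0$ over $\pi(X)$.

Then no point $z\ne y$ of $\operatorname{cl}X_0$ is comparable with a point $y\in X$. Otherwise, fixing the coordinates in which $z$ and $y$ agree, we could approximate $z$ by points of $X_0\setminus\{y\}$ comparable with $y$.

For $y\in X$, the set $\{z\in X:b(z)\le b(y)/2\}$ has compact closure not containing $y$. So there is a semialgebraic $\eta(y)>0$ such that none of its points satisfies $z\ge y-\eta(y)\mathbf 1$ or $z\le y+\eta(y)\mathbf 1$. Lemma 4.1, applied to the first system, gives
$$\sum_j k_j\,\delta y_j=k_0+\eta h+k(b/2-b'),\qquad h=\sum_{j=1}^m k_j,$$
with $k_0\in T$ and $k,k_j\in T\cup\{0\}$. Here $h\ne0$, since $(b/2-b')\Delta>0$.

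Add $(\eta h/m)\sum_j\delta y_j$ to both sides, and note that $1+\delta y_j\in T$. With $h_j=k_j+\eta h/m$ we obtain
$$\sum h_j\,\delta y_j=g-kb',\qquad g-kb/2\in T.$$
The second system gives in the same way
$$\sum\tilde h_j\,\delta y_j=-(\tilde g-\tilde kb'),\qquad \tilde g-\tilde kb/2\in T.$$
Eliminating the right-hand sides yields (4.1) with
$$P_j=\tilde gh_j+g\tilde h_j,\qquad N_j=b'(\tilde kh_j+k\tilde h_j).$$
All the $h_j$ lie between fixed $F^+$-multiples of $h$, and likewise for the $\tilde h_j$. Moreover, $N_j\Delta\le(2b'/b)P_j\Delta\ll P_j\Delta$. The required bounds follow. $\square$

A *kernel* on $Y\times Z$ is a finite sum $\sum a_l(y)b_l(z)$ with nonnegative functions $a_l,b_l$. It is *strict* if every $a_l$ can be taken positive on all of $Y$. Sums and products of strict kernels are strict, and so is the zero kernel.

**Proposition 4.3** *Let $Y,Z\subset(0,1)^m$ be disjoint semialgebraic sets such that every $y\in Y$ is properly maximal in $Z\cup\{y\}$. Then there are strict kernels $k_1,\dots,k_m$ and a kernel $k_0$ with*
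$$\sum_{i=1}^mk_i(y,z)(y_i-z_i)=k_0(y,z)>0\qquad(y\in Y,\ z\in Z).\tag{4.2}$$

*Proof.* Choose the constant in (2.1) as a semialgebraic function $c(y)$. Fix ultrafilters $\mathfrak p\ni Y$ and $\mathfrak q\ni Z$. For $a\in F_1^+$ put
$$\delta_i=y_i-z_i',\qquad R_i^a=\delta_i+a\sum_j\delta_j.$$
We first prove that
$$\sum\kappa_iR_i^a\in T\quad\text{for some }a\in F_1^+\text{ and }\kappa_i\in T\cup\{0\}.\tag{4.3}$$

For $\tilde a<a$, each $R_i^a$ is an $F_1^+$-combination of the $R_j^{\tilde a}$. So, if (4.3) fails, Lemma 2.4 gives an ordered quotient in which $1>0$ and all $R^a_i\le0$.

Put $\Delta=\max_j|\delta_j|$. Then $\Delta\le1$. Also $\Delta>0$, by Lemma 4.1 and the disjointness of $Y$ and $Z$. Since $\delta_j\le ma\Delta$ for all $a$, every positive $\delta_j$ is $\ll\Delta$. Hence $\delta_i=-\Delta$ for some $i$.

CASE 1: *$\Delta\ge a$ for some $a\in F_1^+$.*

Then $y_i+a\le z_i'$, and $y_j-ca/2\le z_j'$ for all $j$. By Lemma 4.1, these inequalities have a solution in every rectangle. This contradicts (2.1).

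CASE 2: *$\Delta\ll1$.*

By Lemma 4.1, for each $a\in F_1^+$, every rectangle contains a pair with $\|y-z\|\le a(y)$. In particular, $X_0:=Y\cap\operatorname{cl}Z$ belongs to $\mathfrak p$. By (2.1), each point of $X_0$ is properly maximal in $X_0$.

Let $y_B$ be a transcendence basis of $F_1$. A semialgebraic set containing the germ $y_B$ contains a ball around it of some radius $a\in F_1^+$. It therefore contains the germ $z_B$. Thus $y_B\mapsto z_B$ defines an embedding $\sigma:F_1\to F_2$.

Every $e\in F_1^+$ is a continuous function of $y_B$ on such a ball. Another application of Lemma 4.1 gives
$$e/2\le(\sigma e)'\le2e.\tag{4.4}$$
Indeed, the opposite inequalities would be realized by pairs with $z_B$ arbitrarily close to $y_B$, contrary to continuity.

Put $\zeta=\max_j|z_j-\sigma y_j|\in F_2$ and $\tilde\delta_j=y_j-(\sigma y_j)'$. Formula (3.1) expresses each $\tilde\delta_j$ in terms of the $\delta_l$, $l\in B$. So $\zeta'\le k\Delta$ for some $k\in T$ built from $F_1$ and $\sigma F_1$. By (4.4),
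$$\Delta\ge\zeta'/k\ge a\zeta'\quad\text{for some }a\in F_1^+.$$

Suppose that also $\Delta\le\tilde a\zeta'$ for some $\tilde a\in F_1^+$. Then (4.4) gives, for all $j$,
$$\delta_j\le\tfrac18\big(\sigma(ac)\zeta\big)',\qquad\delta_i\le-\tfrac12\big(\sigma(a)\zeta\big)',\qquad(\sigma c)'\le2c.$$
Each of these inequalities has the form $\varphi\le\psi'$. By Lemma 4.1 they have a common solution in every rectangle, which again contradicts (2.1).

Hence $\zeta'\ll\Delta$. It follows that $\max_j|\tilde\delta_j|\asymp\Delta$ and that every positive $\tilde\delta_j$ is $\ll\Delta$. This contradicts Lemma 4.2, and (4.3) is proved.

Clear denominators in (4.3) and put $k_i=\kappa_i+a\sum_j\kappa_j$. Then (4.2) holds on a rectangle, with
$$k_i=\sum_la_{il}(y)b_l(z).$$
Here all $a_{il}$ are positive, and the same positive functions $b_l$ serve for all $i$. Dividing the identity by $\sum b_l$, we may assume that $\sum b_l=1$.

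By compactness of the Stone spaces, there are finite semialgebraic partitions $Y=Y_1\cup\dots\cup Y_N$ and $Z=\bigcup_\beta Z_\beta$ with such an identity on each $Y_\alpha\times Z_\beta$. Denote its factors by $a^{\alpha\beta}_{il}$ and $b^{\alpha\beta}_l$, and extend the latter by zero to $Z$.

For $y\in Y_\alpha$ choose a small $\varepsilon(y)>0$. Give $b_l^{\alpha\beta}$ the coefficient $a_{il}^{\alpha\beta}(y)-(N-1)\varepsilon(y)$, and give $b_l^{\gamma\beta}$ the coefficient $\varepsilon(y)$ for $\gamma\ne\alpha$. Since $\sum_lb_l^{\gamma\beta}=1$ on $Z_\beta$, this leaves $k_i$ unchanged. All coefficients are now positive, so $k_i$ is strict. The local functions $k_0$ combine to a kernel by extension by zero. $\square$

**Theorem 4.4** *Let $U\subset\mathbb R^m$ be an upper set satisfying (N). The following are equivalent:*

(a) *$U$ is the upper image of a problem (GP) with $m$ criteria;*

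(b) *$U$ is semialgebraic and satisfies (R).*

*When they hold, one can even arrange that $f(K)=U$. For $m=2$, every upper image satisfies (N). Thus the upper images of bicriteria problems (GP) are exactly the semialgebraic upper sets satisfying (N) and (R).*

*Proof.* (a) $\Rightarrow$ (b). The set $U$ is first-order definable, hence semialgebraic. Fix $y\in U$ and $i$, and put
$$J=\{j\ne i:y_j>\inf U_j\}.$$
By (N), $y+e_i\notin\operatorname{cl}Z$. So $\tilde y=y+e_i-\eta\sum_{j\in J}e_j$ belongs to $Q\setminus Z=U$ for small $\eta>0$. Take $\kappa$ from Lemma 2.3.

Let $z\in Z$ with $0<z_i-y_i<1$, and put $t=(z_i-y_i)/\kappa$. The point
$$y+\kappa te_i-\kappa^{-1}t\eta\sum_{j\in J}e_j$$
lies in $U$, so it is not $\le z$. Since $z_j\ge y_j$ for $j\notin J$, some $j\in J$ has $y_j-z_j>t\eta/\kappa$. Hence $z_i-y_i\le(\kappa^2/\eta)(y_j-z_j)$, which proves (R).

(b) $\Rightarrow$ (a). Put $g(s)=s+\sqrt{1+s^2}$ and $\gamma=g/(1+g)$. Then $\gamma$ is an increasing semialgebraic diffeomorphism of $\mathbb R$ onto $(0,1)$, and
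$$\big(1+g(s)g(t)\big)\big(\gamma(s)-\gamma(t)\big)=2\gamma(s)\gamma(t)(s-t).\tag{4.5}$$
Apply $\gamma$ componentwise. We check that $\gamma(U)$ and $\gamma(Z)$ satisfy the hypothesis of Proposition 4.3.

If not, there are $y\in U$ and $z^k\in Z$ with
$$\max_j\big(\gamma(y_j)-\gamma(z_j^k)\big)<\|\gamma(y)-\gamma(z^k)\|/k.$$
A subsequence of $(z^k)$ converges in $[-\infty,\infty]^m$ to some $z\ge y$. The case $z=y$ contradicts (R). If $z\ne y$, the points $\min\{z^k,y+\mathbf 1\}\in Z$ converge to a point $\ge y$ different from $y$, contrary to (N).

Multiply the identity given by Proposition 4.3 by $\prod_j(1+g(y_j)g(z_j))$ and use (4.5). We obtain (4.2) on $U\times Z$, with strict kernels $k_i$.

For $z\notin Q$, let $j$ be the first index with $z_j\notin U_j$, and put $\alpha_j=\inf U_j$. On this part take $k_j=1$, all other $k_i=0$, and $k_0=(y_j-\alpha_j)+(\alpha_j-z_j)$. Thus (4.2) holds on $U\times(\mathbb R^m\setminus U)$.

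Write $k_i=\sum_la_{il}(y)b_{il}(z)$ for $0\le i\le m$. For $i\ge1$, take at least one term and all $a_{il}>0$. In the space with coordinates $(u_l,p_{il},d_{il})$, let $L$ be the linear span of the vectors
$$x(y)=\big(a_{0l}(y),\ y_ia_{il}(y),\ a_{il}(y)\big),\qquad y\in U.$$
By (4.2), for each $z\notin U$ the following identity holds on $L$:
$$\sum_{i\ge1}\sum_lb_{il}(z)(p_{il}-z_id_{il})=\sum_lb_{0l}(z)u_l.\tag{4.6}$$
Only finitely many sets $S_z=\{l:b_{0l}(z)>0\}$ occur. Hence
$$K=\Big\{(u,p,d)\in L:\ u\ge0,\quad d_{il}\ge1\ \ \forall i,l,\quad\sum_{l\in S_z}u_l\ge1\ \ \forall z\notin U\Big\}$$
is a polyhedral convex set. Define $f_i=\max_lp_{il}/d_{il}$.

For $y\in U$, a large multiple of $x(y)$ lies in $K$, and $f$ takes the value $y$ there. Conversely, suppose that $f(x)=z\notin U$ for some $x\in K$. Then the left side of (4.6) is nonpositive and the right side is positive, which is impossible. So $f(K)=U$.

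Finally, let $m=2$ and let $U$ be any upper image. Take $y\in U$ and $z\ge y$ with, say, $z_1>y_1$. If $y_2=\inf U_2$, all points of $Q$ near $z$ are $\ge y$. Otherwise some $\tilde y\in U$ has $\tilde y_2<y_2$, and Lemma 2.3 gives a point of $U$ smaller than $z$ in both coordinates. In either case $z\notin\operatorname{cl}Z$, so (N) holds. $\square$

Recall that a *Pareto surface* is a set of pairwise incomparable points of $\mathbb R^m$, $m\ge2$, meeting every line parallel to $\mathbf 1$.

**Corollary 4.5** *A Pareto surface $S$ equals $f(E)$ for some problem (GP) if and only if $S$ is semialgebraic and each of its points is locally properly maximal in $S$.*

*Proof.* Every $z\in\mathbb R^m$ is uniquely of the form $\bar z+s\mathbf 1$ with $\bar z\in S$. By incomparability, $s$ is Lipschitz in $z$. The upper set $U=S+\mathbb R^m_+$ equals $\{s\ge0\}$. It has minimal set $S$ and satisfies (N).

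A point with $s<0$ dominates a point of $S$. So $f(E)=S$ holds exactly when $U$ is the upper image.

For $y\in S$, the point of $S$ on the line $y-e_j+\mathbb R\mathbf 1$ has $j$-th coordinate less than $y_j$. Thus $S\subset\operatorname{int}Q$, and so $S\subset\operatorname{cl}Z$. Also $z\le\bar z$ for $z\in Z$. These two facts show that (R) is equivalent to local proper maximality in $S$. Apply Theorem 4.4. $\square$

**Theorem 4.6** *Let $Y\subset\mathbb R^m$ be a nonempty semialgebraic set each of whose points is properly maximal in $Y$. Then there is a problem (GP) with $m$ criteria such that*
$$f(E)=Y,\qquad f(E^{Ge})=\{y\in Y: y\text{ is properly minimal in }Y\}.$$

*Proof.* For $\varepsilon>0$ let
$$C_\varepsilon=\Big\{u:u_i+\varepsilon\sum_ju_j\ge0\ \ \forall i\Big\}.$$
These pointed convex cones increase with $\varepsilon$ and contain $\mathbb R^m_+\setminus\{0\}$ in their interiors. By (2.1), a point $y$ is properly maximal in a set $A$ exactly when $A\cap(y+C_\varepsilon)=\{y\}$ for some $\varepsilon$. The symmetric statement holds for proper minimality.

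Choose such an $\varepsilon(y)$ semialgebraically for $A=Y$, and put
$$U=Y\cup\bigcup_{y\in Y}\big(y+\operatorname{int}C_{\varepsilon(y)}\big).$$
This is a semialgebraic upper set satisfying (N) and (R). By Theorem 4.4, $f(K)=U$ for some problem (GP).

The set $U\setminus Y$ is open, so it contains no minimal point of $U$. Suppose that $y\in Y$ and that $w\le y$ lies in $\tilde y+C_{\varepsilon(\tilde y)}$ with $\tilde y\in Y$. Then $y\in\tilde y+C_{\varepsilon(\tilde y)}$, so $y=\tilde y=w$. Hence $f(E)=Y$.

Now suppose that $Y\cap(y-C_\varepsilon)=\{y\}$, and let $w\in(y-C_\varepsilon)\cap(\tilde y+C_{\varepsilon(\tilde y)})$. Then $y-\tilde y$ lies in the larger of the cones $C_\varepsilon$ and $C_{\varepsilon(\tilde y)}$. In either case $y=\tilde y$, and pointedness gives $w=y$. So $y$ is properly minimal in $U$. The converse follows from $Y\subset U$. $\square$

**Remark 4.7** Treating every ratio as a separate criterion gives a problem of the form studied in [11]. The upper image of (GP) is the section of its upper image by the subspace on which the coordinates belonging to the same $f_i$ are equal. Theorem 4.4 therefore also characterizes these sections when they have no flat parts.

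## 5 Illustrative Examples

The first two examples show why gains and losses must be interchanged.

**Example 5.1** Let $K=\{x\in\mathbb R^3:x_1\ge1,\ x_2\ge1,\ x_3\ge0\}$, and let
$$f_1(x)=\max\{-x_2/x_1,\ -x_3/x_2\},\qquad f_2(x)=x_3/x_1.$$
On $K$ one has $f_1\le0$ and $f_2\ge f_1^2$. Moreover, $f(1,1,0)=(0,0)$, and $f(s,st,st^2)=(-t,t^2)$ for $t>0$ and large $s$. Hence $f(E)=\{(-t,t^2):t\ge0\}$. The origin is attained and properly maximal in $f(E)$, but it is not even locally properly minimal.

**Example 5.2** The set $U=\{y\in\mathbb R^2_+:y_1^2+y_2^2\ge1\}$ satisfies (N), and all its minimal points are properly minimal. The points $(t,1-t^2)\in Z$, $0<t<1$, show that (R) fails at $(0,1)$. So $U$ is not the upper image of any problem (GP).

After deleting $(0,1)$ and $(1,0)$, both (N) and (R) hold. The remaining set is an upper image by Theorem 4.4.

The next example shows that no local uniformity of the trade-off bounds is required.

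**Example 5.3** Let $Y=\{(s,u,-s(1+u)):0\le u\le s\le1\}$. This compact set consists of pairwise incomparable points. Where $s>0$, it lies on a smooth surface with positive normal $(1+u,s,1)$. Seen from the origin, the largest increase is $s$ and the decrease lies between $s$ and $2s$.

Thus every point is both properly minimal and properly maximal. The direction $(0,1,-s)$ shows that the constants are unbounded near the origin. Nevertheless, Theorem 4.6 gives a problem with $f(E)=Y$ and $E=E^{Ge}$.

**Example 5.4** Let $Y=\{(-t,t^2):0\le t\le1\}\cup\{(t,-t):0\le t\le1\}$. Every point is properly maximal, and only the origin fails to be properly minimal. By Theorem 4.6, some problem (GP) has $f(E)=Y$ and $f(E^{Ge})=Y\setminus\{0\}$.

Its set $E^{Ge}$ is nonempty, disconnected and different from $E$. So the behavior asked about in (Q1) and (Q2) of [11] occurs in the larger class (GP).

We close with three questions that the results above leave open.

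**(Q1)** Which upper sets with flat parts are upper images when $m\ge3$? Some are, as the linear example $\{y\in\mathbb R^3:y_1+y_2\ge0\}$ shows.

**(Q2)** How many variables and ratios are needed in Theorem 4.4, in terms of a polynomial description of $U$?

**(Q3)** Which of the sets in Theorem 4.4 can be obtained under the recession condition of [11, Theorem 3.2], imposed on every denominator?
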